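# ON ESTIMATING A FAMILY OF RATIOS OF NORMALIZING CONSTANTS FROM ONE SAMPLE UNDER CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

When a normal prior $N(\lambda,I_k)$ is restricted to a set $S$, its normalizing constant $c(\lambda)$ depends on the hyperparameter. Chen and Shao (1997) proposed estimating all the ratios $c(\lambda)/c(\lambda')$ from one sample, and left open whether a suitable sampling density exists. We determine how large such a sample must be when $S$ is convex. Accuracy is measured by the root mean-square error $\varepsilon\le1$ of the log ratio over independent $\lambda,\lambda'\sim N(0,\tau^2I_k)$, $\tau\ge1$.

Ratio importance sampling needs exponentially many draws in $k$, whatever its sampling density. In contrast, $\exp\{O(\tau^2\log k\,\log(k\tau/\varepsilon))\}$ exact draws from the joint prior suffice for every convex $S$, however small its probability. For large $k$ and $\tau^2\log(k\tau/\varepsilon)\le k^{1/15}$, this exponent is optimal up to a constant factor, even if the draws are made at adaptively chosen hyperparameters of polynomial size. For fixed $\tau$ and $\varepsilon$, the sample size is therefore $k^{\Theta(\log k)}$. The optimal estimator is not computationally efficient; an explicit estimator loses one logarithm in the exponent. Both upper bounds extend to exponential families whose linear and quadratic tilts have bounded covariance.

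*Key words and phrases.* Bayesian computation, constrained parameter space, metric entropy, path sampling, ratio importance sampling, stochastic localization.

## 1. Introduction

Let $\nu$ be a measure on $\mathbb R^k$, and consider the following densities with respect to $\nu$:

$$\pi(\theta|\lambda)=\frac{p(\theta|\lambda)}{c(\lambda)},\qquad p(\theta|\lambda)=e^{\lambda\cdot\theta-|\lambda|^2/2},\qquad c(\lambda)=\int p(\theta|\lambda)\,\nu(d\theta).\tag{1.1}$$

We wish to estimate the function

$$r(\lambda,\lambda')=c(\lambda)/c(\lambda').\tag{1.2}$$

Our main case is the *constrained normal model*, in which $\nu$ is the standard normal measure restricted to a convex set $S$ with nonempty interior. Then $\pi(\cdot|\lambda)$ is $N(\lambda,I)$ conditioned on $S$, and $c(\lambda)$ is the probability of $S$ under $N(\lambda,I)$. Such priors express order and shape restrictions [Gelfand, Smith and Lee (1992)]. Typically $c(\lambda)$ is very small. A complete ordering of the coordinates gives $c(0)=1/k!$.

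If $\lambda$ has a prior $\rho$, every Metropolis update of $\lambda$ requires a new value of (1.2). Chen and Shao (1997) found the best ratio importance sampling density for one ratio. In their Section 5.1 they turned to constrained hierarchical models and suggested computing all the ratios from one sample, drawn from a "globally good" density $\pi_g$. They left open whether such a density exists and how to find it.

We study this question in high dimension. As in Kong et al. (2003), $\nu$ is regarded as unknown and is seen through the draws. The error of an estimate $\hat r$ is defined by

$$\operatorname{err}^2(\hat r)=\iint\{\log\hat r(\lambda,\lambda')-\log r(\lambda,\lambda')\}^2\,\rho(d\lambda)\rho(d\lambda').\tag{1.3}$$

Throughout, $k\ge2$, $\tau\ge1$, $0<\varepsilon\le1$ and

$$\Gamma=\tau^2\,\log k\,\log(k\tau/\varepsilon).\tag{1.4}$$

The letters $K$ and $\kappa$ denote positive absolute constants that may change from line to line.

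Take $\rho=N(0,\tau^2I)$. A new value of $\lambda$ then typically lies at distance of order $\tau\sqrt k$ from every hyperparameter in a sample of subexponential size. One might therefore expect any method to need exponentially many draws, and we show that reweighting methods do. Our main result is that the true sample size is $e^{\Theta(\Gamma)}$, in the range and under the sampling restrictions of Theorem 3.3. It is attained by sampling from the joint prior, with no pilot run.

Section 2 reviews existing methods and proves the exponential bound for reweighting. Section 3 contains the main theorems. Section 4 shows by example that neither convexity nor the averaging in (1.3) can simply be dropped. Section 5 gives an application and an explicit estimator, and Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2. Current methods

**2.1. *Reweighting.*** Given draws $\theta_1,\dots,\theta_N$ from $\pi_g$, ratio importance sampling uses

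$$\hat r(\lambda,\lambda')=\frac{\sum_iw_i\,p(\theta_i|\lambda)}{\sum_iw_i\,p(\theta_i|\lambda')},\tag{2.1}$$

with $w_i=1/\pi_g(\theta_i)$. The reweighted mixtures of Geyer (1994) and the basic likelihood estimator of Kong et al. (2003) have the same form with other weights. Buta and Doss (2011) and Beh and Morio (2026) choose sampling densities for many targets by variance criteria. Micaletto (2026) gives finite-sample bounds for finitely many densities.

Chatterjee and Diaconis (2018) showed that an importance sampling average typically needs a sample size exponential in a Kullback–Leibler divergence. That leaves open the possibility that errors cancel in a ratio. The next lemma excludes it.

**LEMMA 2.1.** *Let $S=\mathbb R^k$ and $\rho=N(0,\tau^2I)$. If (2.1) satisfies $\operatorname{err}(\hat r)\le1$ for some points $\theta_i$ and some positive weights $w_i$, then $2N\ge e^{\kappa k}$.*

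**PROOF.** Put $B(\lambda)=\log\sum_iw_ie^{\lambda\cdot\theta_i}$, and let $u$ be $B(\lambda)-|\lambda|^2/2$ centered under $\rho$. Since $r\equiv1$, we have $Eu^2\le1/2$. Integration by parts gives

$$E\{\lambda\cdot\nabla B\}=\tau^2k+E\{u\,(|\lambda|^2/\tau^2-k)\}\ge\tau^2k-\sqrt k\ge\tau^2k/4.\tag{2.2}$$

Let $q_i=w_ie^{\lambda\cdot\theta_i-B(\lambda)}$ and $b(\lambda)=\sum_iq_i|\theta_i|$. Take an independent $y\sim N(0,\delta^2I)$ with $\delta=\tau/(2\sqrt k)$. From $t_+\le\log(1+e^t)$ and Jensen's inequality,

$$\frac{\delta\,b(\lambda)}{\sqrt{2\pi}}=E_y\sum_iq_i(\theta_i\cdot y)_+\le\log2+E_y|B(\lambda+y)-B(\lambda)|.$$

The density of $\lambda+y$ relative to $\rho$ has fourth moment at most $(1-3/(4k))^{-k/2}\le2$. Hölder's inequality then gives $\|u(\lambda+y)\|_{3/2}\le K$. Also, $\|\lambda\cdot y+|y|^2/2\|_2\le K\tau^2$. Hence $\|b\|_{3/2}\le K\tau\sqrt k$.

Write $\theta_i=|\theta_i|v_i$ with $|v_i|=1$. Then

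$$E\{\lambda\cdot\nabla B\}\le\|b\|_{3/2}\,\big\|\max_i|\lambda\cdot v_i|\big\|_3\le K\tau^2\sqrt{k\log(2N)}.$$

Comparison with (2.2) proves the lemma. □

**2.2. *Path sampling.*** The identity

$$\nabla\log c(\lambda)=E(\theta|\lambda)-\lambda\tag{2.3}$$

can be integrated along a path [Gelman and Meng (1998)]. Related annealing methods compute a single log-concave integral in polynomial time [Lovász and Vempala (2006)]. They require new draws for each new pair $(\lambda,\lambda')$. We shall use (2.3) instead as a regression equation on all of $\mathbb R^k$.

**2.3. *Function approximation.*** Park and Haran (2020) interpolate estimates of $\log c$ with a Gaussian process. One could also try to learn $S$ itself. Under the normal distribution, learning a convex set to constant accuracy takes between $2^{\Omega(\sqrt k)}$ and $k^{O(\sqrt k)}$ examples [Klivans, O'Donnell and Servedio (2008)]. This controls only additive errors in probabilities.

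The closest quasi-polynomial result known to us is that of Gatmiry, Kelner and Lee (2024). They approximate the score of a normal mixture by piecewise polynomials of low degree, when the mixing measure is covered by few balls of bounded radius. Our $c$ is also a normal convolution, but $S$ need not have such a cover.

## 3. A globally good sampling density and its theory

For $x\in\mathbb R^k$ and $0\le a\le1/2$, define

$$A_a(x)=\log\int e^{x\cdot\theta-a|\theta|^2/2}\,\nu(d\theta),\qquad m_a=\nabla A_a.$$

We call the probability measure proportional to $e^{x\cdot\theta-a|\theta|^2/2}\nu(d\theta)$ the *$(x,a)$ tilt* of $\nu$. Its mean is $m_a(x)$ and its covariance is $\nabla^2A_a(x)$. Note that $\log c(\lambda)=A_0(\lambda)-|\lambda|^2/2$.

Let $\mathcal C_k$ be the class of measures for which these functions are finite and

$$\nabla^2A_a(x)\preceq I\qquad\text{for all }x\in\mathbb R^k,\ 0\le a\le1/2.\tag{3.1}$$

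Every constrained normal model belongs to $\mathcal C_k$, by the inequality of Brascamp and Lieb (1976). This remains true if $1_S$ is replaced by a log-concave function.

If $|\theta|$ is constant on the support of $\nu$, only $a=0$ has to be checked. After rescaling, (3.1) thus covers all measures on $\{-1,1\}^k$ whose covariance is bounded under every external field [cf. Eldan and Shamir (2022)].

Assume that

$$\rho\text{ is the image of }N(0,I_k)\text{ under a }\tau\text{-Lipschitz map of }\mathbb R^k.\tag{3.2}$$

Our sampling density is $\pi_g(\theta)=\int\pi(\theta|\lambda)\rho(d\lambda)$. We sample it by composition and retain the hyperparameters. The data are thus independent pairs

$$\lambda_i\sim\rho,\qquad\theta_i\sim\pi(\cdot|\lambda_i),\qquad i=0,1,\dots,N.\tag{3.3}$$

**THEOREM 3.1.** *Assume (3.2), with $\rho$ known. There is an estimator based on (3.3), with $N\le e^{K\Gamma}$, such that for every $\nu\in\mathcal C_k$,*

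$$P\{\operatorname{err}(\hat r)\le\varepsilon\}\ge0.9.$$

The theorem rests on an entropy bound. Let $\mu_\nu$ be the mean of $\pi_g$, and put $s=\tau\sqrt{2k}$. Condition (3.2) gives the Poincaré inequality $\operatorname{Var}_\rho g\le\tau^2E_\rho|\nabla g|^2$. Together with (3.1), this yields

$$E|\theta_i-\mu_\nu|^2\le k+\tau^2k\le s^2.\tag{3.4}$$

Let $\mathcal C_k(z)=\{\nu\in\mathcal C_k:|\mu_\nu-z|\le11s\}$. Primes will mark quantities belonging to another measure $\nu'$.

**THEOREM 3.2.** *Assume (3.2). Let $z\in\mathbb R^k$, let $L\ge1$ be an integer and put $M=\lceil2^{15}\tau^2L\rceil$. There is a set $\mathcal N\subset\mathcal C_k(z)$ with*

$$|\mathcal N|\le\exp\{4Lk(2k+1)^M\}$$

*such that every $\nu\in\mathcal C_k(z)$ satisfies $\|m_0-m_0'\|_{L^2(\rho)}\le26s\,2^{-L}$ for some $\nu'\in\mathcal N$.*

Appendix A contains the proof. We pass from $A_{1/16}$ to $A_0$ in $L$ short smoothing steps. Each step is nonlinear, but it acts on differences of gradients almost linearly, with a relative error that does not depend on $k$. Its linear part is close to an operator of rank $k^{O(\tau^2L)}$. Specifying that many numbers to constant relative precision therefore halves the remaining uncertainty.

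**PROOF OF THEOREM 3.1.** Let $z$ be a point of $\mathbb Z^k$ nearest to $\theta_0$. By (3.4), $\nu\in\mathcal C_k(z)$ with probability at least $0.99$. Condition on such a value of $z$.

Put $\delta=\varepsilon/(2\tau)$, and let $L$ be the least integer with $26s\,2^{-L}\le\delta$. Then $L\le K\log(k\tau/\varepsilon)$. With $\mathcal N$ as in Theorem 3.2, let $\hat\nu$ minimize

$$\frac1N\sum_{i=1}^N|\theta_i-m_0'(\lambda_i)|^2\tag{3.5}$$

over $\nu'\in\mathcal N$. Let $\hat r$ be the ratio function of $\hat\nu$.

The expectation of (3.5) is $\|m_0'-m_0\|^2_{L^2(\rho)}$ plus a term free of $\nu'$. By (3.1),

$$E\big[e^{t\cdot(\theta-m_0(\lambda))}\,\big|\,\lambda\big]\le e^{|t|^2/2}\qquad\text{for all }t\in\mathbb R^k.$$

The function $m_0-m_0'$ is 1-Lipschitz, and its $L^2(\rho)$ norm is at most $24s$ by (3.4). Gaussian concentration now shows that each summand in (3.5) has subexponential norm at most $Ks^2$.

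Take $N=\lceil K(s/\delta)^4(1+\log|\mathcal N|)\rceil$, with $|\mathcal N|$ replaced by its bound in Theorem 3.2. Then $N\le e^{K\Gamma}$. By Bernstein's inequality, with probability at least $0.99$ all the averages (3.5) are within $\delta^2/2$ of their means. On that event $\|\hat m_0-m_0\|_{L^2(\rho)}^2\le2\delta^2$, and so

$$\operatorname{err}^2(\hat r)=2\operatorname{Var}_\rho(\hat A_0-A_0)\le4\tau^2\delta^2=\varepsilon^2.\qquad\square$$

The exponent $\Gamma$ cannot be improved, even within the constrained normal model.

**THEOREM 3.3.** *Let $\rho=N(0,\tau^2I)$. Suppose that $k$ exceeds an absolute constant and that $\tau^2\log(k\tau/\varepsilon)\le k^{1/15}$. There is a finite collection $\mathcal S$ of closed convex sets with nonempty interior for which the following holds. Consider any procedure, possibly randomized, that attains $\operatorname{err}(\hat r)\le\varepsilon$ with probability at least $1/2$ for every $S\in\mathcal S$.*

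(i) *If it sees $S$ only through $B$ bits, however obtained, then $B\ge e^{\Gamma/40}$.*

(ii) *Suppose that it sees $S$ only through $N$ draws, the $i$th coming from an adaptively chosen probability measure $Q_i$ conditioned on $S$. Then for some $S\in\mathcal S$,*

$$\sum_{i=1}^NE\log\{1/Q_i(S)\}\ge e^{\Gamma/40}.$$

(iii) *In particular, suppose that the draws come from $\pi(\cdot|\lambda_i)$, where the $\lambda_i$ are chosen adaptively and $E|\lambda_i|^2\le(k/\varepsilon)^{10}$. Then $N\ge e^{\Gamma/50}$.*

Appendix B contains the proof.

**REMARK 3.1.** Scheme (3.3) is covered by part (iii). In the stated range, the least sample size among those schemes therefore satisfies $\log N\asymp\Gamma$, simultaneously in $k$, $\tau$ and $\varepsilon$. Part (i) extends the lower bound to arbitrary sampling densities whenever each draw is recorded with polynomially many bits.

## 4. Two simple examples

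In both cases $\rho=N(0,I)$ and $k$ is large.

**CASE 1** [Uniform accuracy]. A random choice gives $J=\lfloor e^{k/70}\rfloor$ unit vectors $u_j$ with $u_i\cdot u_j\le1/4$ for $i\ne j$. For $D\subset\{1,\dots,J\}$, let

$$S_D=\{\theta:u_j\cdot\theta\le\sqrt k/2\text{ for all }j\in D\}.$$

Normal tail bounds give $r(\sqrt k\,u_j,0)\le2e^{-k/8}$ if $j\in D$, and $r(\sqrt k\,u_j,0)\ge1/2$ otherwise. An estimate that is correct within a factor 2 for *every* pair in the ball of radius $\sqrt k$ determines $D$. It therefore needs exponentially many bits.

**CASE 2** [Nonconvex constraints]. For $b:\{-1,1\}^k\to\{0,1\}$, let $S_b$ be a union of small balls centered at the points $Rv$, $v\in\{-1,1\}^k$, with volumes $\delta e^{10b(v)}$. Let $\delta\to0$ and then $R\to\infty$. The difference $\log c_b-\log c_{b'}$ converges in $L^2(\rho)$ to $10(b-b')(\operatorname{sign}\lambda)$.

There are $\exp(\kappa2^k)$ functions $b$ such that any two disagree on between one quarter and three quarters of the cube. For suitable $\delta$ and $R$, their ratio functions are more than 2 apart in the metric (1.3). Error at most 1 thus requires order $2^k$ bits.

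## 5. Application and implementation

**5.1. *Application.*** Consider the hierarchical model $\lambda\sim\rho$, $\theta\sim\pi(\cdot|\lambda)$, with data $x$ generated from $\theta$ by any likelihood. A Metropolis-within-Gibbs sampler first updates $\theta$, which does not involve $c$. It then proposes $\lambda'$ from a fixed $\rho$-reversible kernel and accepts with probability

$$\min\{1,\ r(\lambda,\lambda')\,p(\theta|\lambda')/p(\theta|\lambda)\}.$$

**COROLLARY 5.1.** *Suppose that $\hat r(\lambda,\lambda')=\hat c(\lambda)/\hat c(\lambda')$ and $\operatorname{err}(\hat r)\le\varepsilon$. Start the samplers that use $r$ and $\hat r$ from the posterior, and run each for $T$ iterations. The total variation distance between the laws of their paths, averaged over data from the model, is at most $\sqrt2\,T\varepsilon$.*

**PROOF.** Let $u$ be $\log(\hat c/c)$ centered under $\rho$. Couple the chains until an acceptance decision differs. At each iteration, the two acceptance probabilities differ by at most $|u(\lambda)|+|u(\lambda')|$. After averaging over $x$, both $\lambda$ and $\lambda'$ have law $\rho$ in the exact chain. Finally, $E_\rho|u|\le\varepsilon/\sqrt2$. □

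The estimate $\hat r$ is computed before the data are seen, and it serves every likelihood.

**5.2. *Implementation.*** The search in (3.5) is over a very large set. For $\rho=N(0,\tau^2I)$, an explicit estimator is available.

Let $H_\alpha$ be the orthonormal Hermite polynomials of $\rho$. For each multi-index $\alpha\ne0$, choose a coordinate $i$ with $\alpha_i\ge1$. From the sample (3.3), compute

$$\hat a_\alpha=\frac{\tau}{\sqrt{\alpha_i}}\left\{\frac1N\sum_{l=1}^N(\theta_{l,i}-\theta_{0,i})H_{\alpha-e_i}(\lambda_l)+\theta_{0,i}1_{\{|\alpha|=1\}}\right\},$$

and put

$$\log\hat c(\lambda)=-\frac{|\lambda|^2}2+\sum_{1\le|\alpha|\le M}\hat a_\alpha H_\alpha(\lambda),\qquad\hat r(\lambda,\lambda')=\frac{\hat c(\lambda)}{\hat c(\lambda')}.\tag{5.1}$$

**THEOREM 5.1.** *Let $\nu\in\mathcal C_k$ and $\rho=N(0,\tau^2I)$. For an integer $j\ge3$ and $M=\lceil32\tau^2j^2\rceil$, the estimator (5.1) satisfies*

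$$E\operatorname{err}^2(\hat r)\le2k\,4^{-j}+K\tau^4(3k+3)^M/N.$$

*Hence $E\operatorname{err}^2(\hat r)\le\varepsilon^2$ can be achieved with $\exp\{K\tau^2\log k\,\log^2(k/\varepsilon)\}$ draws and arithmetic operations.*

Appendix C contains the proof.

## 6. Concluding remarks

For convex constraints and the criterion (1.3), the marginal prior, sampled together with its hyperparameters, is a globally good density. In the range of Theorem 3.3 it attains the optimal order of $\log N$. The exponential cost of ratio importance sampling comes from the estimator (2.1), and no choice of $\pi_g$ removes it.

The optimal sample size is nevertheless superpolynomial. If only polynomially many ratios are needed, fresh simulation remains cheaper in the worst case. Our constants are large, and we have assumed exact draws. We do not know whether the sample size of Theorem 3.1 can be attained with $e^{O(\Gamma)}$ arithmetic operations.

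## APPENDIX A

The appendices use two standard facts [see Bakry, Gentil and Ledoux (2014)]. Here $\|\cdot\|_{\rm HS}$ is the Euclidean norm of all the entries of a tensor, and $W_2$ is the quadratic Wasserstein distance.

**(F1)** Let $Q$ have density $e^{-V}$ with $\nabla^2V\succeq\alpha I$, $\alpha>0$. Then $\operatorname{Var}_Qg\le\alpha^{-1}E_Q|\nabla g|^2$. Moreover, the logarithmic Sobolev and Talagrand inequalities give, for any $Q'$ with a positive $C^1$ density,

$$W_2(Q,Q')\le\alpha^{-1}\|\nabla\log(dQ'/dQ)\|_{L^2(Q')}.$$

**(F2)** If $g$ has Hermite coefficients $g_\alpha$ under $N(0,\tau^2I)$ and square-integrable weak derivatives up to order $j$, then

$$\tau^{2j}E\|\nabla^jg\|_{\rm HS}^2=\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-j+1)\,g_\alpha^2.$$

**Proof of Theorem 3.2.** Several ingredients come from earlier work. The kernels in Step 1 are those of stochastic localization [Eldan (2013)]. Step 2 is a version of the heat-flow transport of Kim and Milman (2012), used for spectral comparison as in Milman (2018). Repeated covering under a smoothing map is borrowed from the theory of exponential attractors [Efendiev, Miranville and Zelik (2000)].

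*Step 1. Smoothing kernels.* Let $0\le a<b\le1/2$ and $\Delta=b-a$. Draw $\theta$ from the $(x,a)$ tilt, and put $Y=x+\Delta\theta+\sqrt\Delta Z$, where $Z$ is an independent standard normal vector. Completing the square shows that $Y$ has law

$$P_{a,b}(x,dy)=e^{A_b(y)-A_a(x)}\,N(x,\Delta I)(dy),\tag{A.1}$$

and that $\theta$ given $Y=y$ follows the $(y,b)$ tilt. Put $\rho_a=\rho P_{0,a}$ and $\rho_0=\rho$. Then

$$m_a=P_{a,b}m_b,\qquad\rho_aP_{a,b}=\rho_b.\tag{A.2}$$

By (3.1), fact (F1) applies to $P_{a,b}(x,\cdot)$ with $\alpha=(1-\Delta)/\Delta$. Its covariance is therefore at most $\Delta(1-\Delta)^{-1}I$. For $\nu,\nu'\in\mathcal C_k$, we also obtain

$$W_2\big(P_{a,b}(x,\cdot),P'_{a,b}(x,\cdot)\big)\le\frac{\Delta}{1-\Delta}\big\{P'_{a,b}|m_b-m_b'|^2(x)\big\}^{1/2}.\tag{A.3}$$

Define

$$d_a(\nu,\nu')=\|m_a-m_a'\|_{L^2(\rho_a')}.$$

The norm depends on the second argument. Applying (A.3) to the interval $[0,a]$ and integrating its square against $\rho$ gives

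$$W_2(\rho_a,\rho_a')\le\frac a{1-a}\,d_a(\nu,\nu').\tag{A.4}$$

*Step 2. For $a\le1/16$, the law $\rho_a$ is a $2\tau$-Lipschitz image of $N(0,I_{2k})$.* Fix $\lambda$, let $\theta\sim\pi(\cdot|\lambda)$ and put $X_t=Z+t\theta$ for $0\le t\le1/4$. Then

$$E(\theta\,|\,X_t=x)=m_{t^2}(\lambda+tx).$$

Differentiating $Eg(X_t)$ for test functions $g$ shows that the laws of $X_t$ solve the continuity equation with this velocity field. The field is continuous and uniformly Lipschitz in $x$, so these laws are carried by its flow [Ambrosio, Gigli and Savaré (2008), Proposition 8.1.8]. Thus $X_t$ has the law of $x_t$, where

$$\dot x_t=m_{t^2}(\lambda+tx_t),\qquad x_0=Z.$$

The point $y_t=\lambda+tx_t$ has law $P_{0,t^2}(\lambda,\cdot)$ and satisfies

$$y_t=\lambda+tZ+t\int_0^tm_{u^2}(y_u)\,du.$$

Every $m_{u^2}$ is 1-Lipschitz. Solutions started from $(\lambda,Z)$ and $(\tilde\lambda,\tilde Z)$ therefore obey

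$$\sup_{u\le t}|y_u-\tilde y_u|\le\frac{|\lambda-\tilde\lambda|+t|Z-\tilde Z|}{1-t^2}.$$

Composing with the map in (3.2) proves the claim.

*Step 3. Halving the radius.* Let $0\le a<b\le1/16$ with $b-a=\Delta=1/(16L)$, and put $D=k(2k+1)^M$. Suppose that $\mathcal K\subset\mathcal C_k$ has a center $\nu'\in\mathcal K$ with $d_b(\nu,\nu')\le R$ for all $\nu\in\mathcal K$. We claim that $\mathcal K$ splits into at most $33^D$ parts such that

$$d_a(\nu,\nu'')\le R/2\quad\text{whenever }\nu,\nu''\text{ lie in the same part.}\tag{A.5}$$

Write $P=P_{a,b}$, $P'=P'_{a,b}$ and $v=m_b-m_b'$. By (A.2),

$$m_a-m_a'=P'v+(P-P')m_b.$$

Jensen's inequality bounds the first term. Since $m_b$ is 1-Lipschitz, (A.3) bounds the second:

$$\|P'v\|_{L^2(\rho_a')}\le R,\qquad\|(P-P')m_b\|_{L^2(\rho_a')}\le R/15.\tag{A.6}$$

In particular, $d_a(\nu,\nu')\le16R/15$.

Differentiation in (A.1) gives $\nabla P'v(x)=\Delta^{-1}\operatorname{Cov}(v(Y),Y)$, where $Y\sim P'(x,\cdot)$. Apply the Cauchy–Schwarz inequality to each coordinate of $v$ and use the covariance bound from Step 1. This yields

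$$\|\nabla P'v(x)\|_{\rm HS}^2\le\frac{P'|v|^2(x)}{\Delta(1-\Delta)}\le32L\,P'|v|^2(x).$$

Let $\Psi$ be the map from Step 2 for $\rho'_a$. It depends only on the center. Put $F_\nu=(P'v)\circ\Psi$. Under $N(0,I_{2k})$,

$$E|F_\nu|^2\le R^2,\qquad E\|\nabla F_\nu\|_{\rm HS}^2\le128\tau^2LR^2.$$

By (F2) with $j=1$ and the choice of $M$, the function $F_\nu$ is within $R/16$ of its projection onto the $\mathbb R^k$-valued polynomials of degree at most $M$. These projections lie in a ball of radius $R$ in a space of dimension at most $D$. Split that ball into at most $33^D$ sets of diameter at most $R/8$, and split $\mathcal K$ accordingly.

For $\nu,\nu''$ in the same part, (A.6) gives

$$\|m_a-m_a''\|_{L^2(\rho_a')}\le\left(\frac18+\frac2{16}+\frac2{15}\right)R.$$

It remains to replace $\rho_a'$ by $\rho_a''$. Both $\nabla m_a$ and $\nabla m_a''$ lie between $0$ and $I$, so $m_a-m_a''$ is 1-Lipschitz. The replacement therefore changes the norm by at most $W_2(\rho_a'',\rho_a')$. By (A.4),

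$$W_2(\rho_a'',\rho_a')\le d_a(\nu'',\nu')/15\le16R/225.$$

The total is less than $R/2$, which proves (A.5).

*Step 4. Iteration.* Let $\nu,\nu'\in\mathcal C_k(z)$ and $a=1/16$. Using the same $\lambda\sim\rho$ and $Z$, form

$$Y=\lambda+a\theta+\sqrt aZ,\qquad Y'=\lambda+a\theta'+\sqrt aZ,$$

where $\theta$ and $\theta'$ are drawn at $\lambda$ from the two models. By (3.4), $\|\theta-\theta'\|_2\le24s$. Since $m_a(Y)=E(\theta|\lambda,Y)$, the same argument gives $\|m_a(Y)-m_a'(Y')\|_2\le24s$. Consequently,

$$d_a(\nu,\nu')\le24s+\|Y-Y'\|_2\le26s.$$

Start with $\mathcal K=\mathcal C_k(z)$ and any center. Apply Step 3 successively $L$ times, choosing a center in each new part. This ends at $a=0$, where $d_0$ is the $L^2(\rho)$ distance. There are at most $33^{LD}\le e^{4LD}$ final parts, each of radius at most $26s\,2^{-L}$. Their centers form $\mathcal N$. □

## APPENDIX B

**Proof of Theorem 3.3.** We perturb a convex quadratic by a random multilinear form, as in the $p$-spin models of statistical physics, and then take an epigraph. Put

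$$q=\lceil(\tau^2/8)\log(k/\varepsilon)\rceil,\qquad n=\lfloor(k-1)/q\rfloor,\qquad R_0^2=n(1+\tau^2)(1+1/q).$$

For large $k$, the hypotheses give

$$2\le q\le k^{1/15},\qquad n\ge\max\{k/(2q),\sqrt k,2q^3\},\qquad n^q\ge e^{\Gamma/32}.\tag{B.1}$$

*Step 1. Sign tensors.* For a $q$-linear form $T$ on $\mathbb R^n$ with coefficients $\pm1$, let $\|T\|$ be its supremum over $q$-tuples of unit vectors. The unit sphere has a $1/(2q)$-net of size at most $(1+4q)^n$, and $\|T\|$ is at most twice the maximum of $|T|$ over tuples from this net. By Hoeffding's inequality and a union bound, at least half of all sign tensors satisfy $\|T\|\le4q\sqrt n$.

A Hamming ball of radius $n^q/4$ contains at most a fraction $e^{-n^q/8}$ of the sign tensors. Greedy selection thus gives a set $\mathcal T$ with

$$|\mathcal T|\ge\tfrac12e^{n^q/8},\tag{B.2}$$

whose members satisfy the norm bound and differ pairwise in at least $n^q/4$ coefficients.

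*Step 2. Convex functions.* Let $g(t)=t$ for $t\le1$, and $g(t)=1+q^{-1}\tanh\{q(t-1)\}$ for $t>1$. On $\mathbb R^n$ define $\sigma(x)=g(|x|/R_0)\,x/|x|$, with $\sigma(0)=0$. This map is $C^2$, equals $x/R_0$ for $|x|\le R_0$, and satisfies

$$|\sigma|\le1+1/q,\qquad0\preceq\nabla\sigma\preceq I/R_0,\qquad|\nabla^2\sigma(u,u)|\le Kq|u|^2/R_0^2.$$

For a small absolute constant $\kappa_0\le1$, put

$$\beta=\frac{\kappa_0e^{-q/(2\tau^2)}}{72q^2},\qquad\eta=\frac{\kappa_0\beta R_0^2}{q^2\sqrt n}.$$

For $\theta=(\theta^1,\dots,\theta^q)\in(\mathbb R^n)^q$, define

$$h_T(\theta)=\eta\,T\big(\sigma(\theta^1),\dots,\sigma(\theta^q)\big).$$

We have $(1+1/q)^q\le e$. The product rule therefore bounds $|h_T|$, $|\nabla h_T|$ and $\|\nabla^2h_T\|_{\rm op}$ by $K\eta\|T\|$ times $1$, $\sqrt q/R_0$ and $q/R_0^2$, respectively. Fix $\kappa_0$ so that, for $T\in\mathcal T$,

$$|h_T|\le\beta R_0^2,\qquad|\nabla h_T|\le\beta R_0,\qquad\|\nabla^2h_T\|_{\rm op}\le\beta.\tag{B.3}$$

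Then $V_T=\beta|\theta|^2/2+\beta R_0^2+h_T$ is convex and nonnegative. Put

$$f_T(\lambda)=\log Ee^{-V_T(\lambda+Z)},\qquad\lambda\in\mathbb R^{nq},$$

and define $V_0$ and $f_0$ in the same way with $h_0=0$.

*Step 3. Separation.* Let $E_T$ denote expectation under the density proportional to $\exp\{-|\theta-\lambda|^2/2-V_T(\theta)\}$. Under $E_0$, the law of $\theta$ is $N(\lambda/(1+\beta),I/(1+\beta))$. Integration by parts gives

$$\nabla f_T=E_T\theta-\lambda=\frac{\lambda-E_T\nabla h_T}{1+\beta}-\lambda.$$

By (F1) and (B.3), the two laws are within $\beta R_0$ in $W_2$. Put $\ell_T(\lambda)=-E_0h_T$. Since $\nabla h_T$ is $\beta$-Lipschitz,

$$|\nabla(f_T-f_0-\ell_T)|=\frac{|E_T\nabla h_T-E_0\nabla h_T|}{1+\beta}\le\beta^2R_0.$$

Write sd for standard deviation under $\rho$. The Poincaré inequality gives

$$\operatorname{sd}(f_T-f_0-\ell_T)\le\tau\beta^2R_0.\tag{B.4}$$

Now let $\lambda\sim N(0,\tau^2I)$, and draw $\theta$ from the law defining $E_0$. The blocks $(\lambda^j,\theta^j)$ are independent. Symmetry and integration by parts give

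$$E\{\sigma_i(\theta^1)\lambda^1_l/\tau\}=b\,1_{\{i=l\}},\qquad b=\frac{\tau}{1+\beta}\,E\,\partial_1\sigma_1(\theta^1).$$

The coordinates of $\theta^1$ are independent centered normals with variance at most $1+\tau^2$. Chebyshev's inequality gives $P(|\theta^1|>R_0)\le2q^2/n\le1/q$. Hence $b\ge\tau(1-1/q)/\{(1+\beta)R_0\}$. As $\beta\le1/q$,

$$(b\sqrt n)^q\ge\tfrac14e^{-3/2}(1+\tau^{-2})^{-q/2}\ge e^{-q/(2\tau^2)}/18.$$

The functions $\prod_{j=1}^q(\lambda^j_{i_j}/\tau)$ are centered and orthonormal. The coefficient of $\ell_T$ on such a function is $-\eta b^qT_{i_1\cdots i_q}$. For distinct $T,T'\in\mathcal T$, Bessel's inequality and $R_0\ge\tau\sqrt n$ give

$$\operatorname{sd}(\ell_T-\ell_{T'})\ge\eta(b\sqrt n)^q\ge4\tau\beta^2R_0.$$

Combining this with (B.1) and (B.4), we obtain for large $k$

$$\operatorname{sd}(f_T-f_{T'})\ge2\tau\beta^2R_0\ge\kappa q^{-9/2}k^{1/2}(\varepsilon/k)^{1/8}\ge\kappa k^{3/40}\varepsilon\ge3\varepsilon.\tag{B.5}$$

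*Step 4. Convex sets.* Put $R=k^3/\varepsilon$ and

$$S_T=\{(\theta,z)\in\mathbb R^{nq}\times\mathbb R:\ z\ge R+V_T(\theta)/R\}\times\mathbb R^{k-nq-1}.$$

These are closed convex sets with nonempty interior. Let $\zeta$ be the hyperparameter of the coordinate $z$. Let $\bar\Phi$ be the normal upper tail function and $\chi=-\bar\Phi'/\bar\Phi$ its hazard rate. With $V=V_T(\lambda+Z)$,

$$c_T(\lambda,\zeta)=\bar\Phi(R-\zeta)\,Ee^{-\tilde V},\qquad\tilde V=\int_0^{V/R}\chi(R-\zeta+t)\,dt.$$

Since $t\le\chi(t)\le t_++1$,

$$|\tilde V-V|\le\omega(V):=(1+|\zeta|)V/R+V^2/(2R^2).$$

By Jensen's inequality, $|\log Ee^{-\tilde V}-\log Ee^{-V}|$ is at most the larger of the means of $\omega(V)$ under the laws tilted by $e^{-V}$ and by $e^{-\tilde V}$. Both weights decrease with $V$, while $\omega$ increases. Both means are therefore at most the untilted mean $E\omega(V)$.

Using $V\le|\lambda+Z|^2+8k\tau^2$, we conclude that

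$$\|\log c_T-\log\bar\Phi(R-\zeta)-f_T\|_{L^2(\rho)}\le Kk\tau^2/R\le\varepsilon/2.$$

By (B.5), the ratio functions of the sets in $\mathcal S=\{S_T:T\in\mathcal T\}$ are more than $2\varepsilon$ apart in the metric (1.3).

We also have $c_T(0)\ge P\{V_T(Z)\le R^2\}\,\bar\Phi(2R)\ge e^{-3R^2}$. For any $\lambda\in\mathbb R^k$, the Cauchy–Schwarz inequality gives $c_T(0)^2\le c_T(\lambda)e^{|\lambda|^2}$. Thus

$$\log\{1/c_T(\lambda)\}\le|\lambda|^2+6R^2.\tag{B.6}$$

*Step 5. Information.* Choose $S$ uniformly from $\mathcal S$. A successful estimate identifies $S$. By Fano's inequality, (B.1) and (B.2), the mutual information between $S$ and everything the procedure observes is at least

$$\tfrac12\log|\mathcal S|-\log2\ge e^{\Gamma/40}.$$

This proves (i).

For (ii), compare the procedure with a run in which each draw comes from $Q_i$ without conditioning, extending its rules arbitrarily where necessary. The law of that run does not depend on $S$. By the chain rule, the Kullback–Leibler divergence of the actual run from it is $\sum_iE\log\{1/Q_i(S)\}$. The average of this divergence over $S$ is an upper bound for the mutual information, and (ii) follows.

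For (iii), take $Q_i=N(\lambda_i,I)$. By (B.6), each term in (ii) is at most $7(k/\varepsilon)^{10}$. This is at most $e^{\Gamma/200}$ for large $k$. □

## APPENDIX C

**Proof of Theorem 5.1.** We first show that

$$\|\nabla^jA_0(x)\|_{\rm HS}^2\le4^jk\,\{(j-1)!\}^2,\qquad j\ge3.\tag{C.1}$$

The argument iterates the Poincaré inequality on Appell polynomials, a device used by Li and Liu (2022).

Let $X$ have law $P_{0,1/2}(x,\cdot)$, and put $\Lambda(t)=\log Ee^{t\cdot X}$. Fact (F1) holds for $X$ with $\alpha=1$. By (A.1), $A_0(x+t)-\Lambda(2t)$ is a quadratic function of $t$. Hence $\nabla^jA_0(x)=2^j\nabla^j\Lambda(0)$ for $j\ge3$.

For a symmetric tensor $T$ of order $l$, define

$$p_T(y)=\big\langle T,\nabla_t^l\,e^{t\cdot y-\Lambda(t)}\big|_{t=0}\big\rangle.$$

For $l\ge1$ we have $Ep_T(X)=0$ and $\partial_ip_T=l\,p_{T(e_i,\cdot)}$. Induction with (F1) gives $Ep_T^2(X)\le(l!)^2\|T\|_{\rm HS}^2$. Since $\partial_i\Lambda(t)=E\{X_ie^{t\cdot X-\Lambda(t)}\}$,

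$$\langle T,\nabla^l\partial_i\Lambda(0)\rangle=\operatorname{Cov}\{X_i,p_T(X)\}\le l!\,\|T\|_{\rm HS}.$$

Take $l=j-1$, maximize over $T$ of unit norm, square and sum over $i$. This proves (C.1).

Let $a_\alpha$ be the Hermite coefficients of $A_0$. Since $M\ge2j$, (F2) and (C.1) give

$$\sum_{|\alpha|>M}a_\alpha^2\le\frac{k(4\tau^2j^2)^j}{(M/2)^j}\le k\,4^{-j}.\tag{C.2}$$

Next, $E(\theta|\lambda)=\nabla A_0(\lambda)$ and $\partial_iH_\alpha=\tau^{-1}\sqrt{\alpha_i}\,H_{\alpha-e_i}$. It follows that $E(\hat a_\alpha|\theta_0)=a_\alpha$.

As in the proof of Theorem 3.1, each coordinate of $\theta_1-\theta_0$ has $L^4$ norm at most $K\tau$. Gaussian hypercontractivity gives $\|H_{\alpha-e_i}\|_4^2\le3^M$ for $|\alpha|\le M$. Therefore

$$E(\hat a_\alpha-a_\alpha)^2\le K\tau^43^M/N.$$

There are at most $(k+1)^M$ indices with $|\alpha|\le M$, and

$$\operatorname{err}^2(\hat r)=2\sum_{1\le|\alpha|\le M}(\hat a_\alpha-a_\alpha)^2+2\sum_{|\alpha|>M}a_\alpha^2.$$

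Together with (C.2), this gives the stated bound. For the last assertion, take $j=\lceil\log_2(k/\varepsilon)\rceil+2$ and $N=\lceil2K\tau^4(3k+3)^M/\varepsilon^2\rceil$. □

## REFERENCES

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

BEH, J. and MORIO, J. (2026). Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

BUTA, E. and DOSS, H. (2011). Computational approaches for empirical Bayes methods and Bayesian sensitivity analysis. *Ann. Statist.* **39** 2658–2685.

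CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

CHEN, M.-H. and SHAO, Q.-M. (1997). On Monte Carlo methods for estimating ratios of normalizing constants. *Ann. Statist.* **25** 1563–1594.

EFENDIEV, M., MIRANVILLE, A. and ZELIK, S. (2000). Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. *C. R. Acad. Sci. Paris Sér. I* **330** 713–718.

ELDAN, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

ELDAN, R. and SHAMIR, O. (2022). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *J. Funct. Anal.* **282** 109392.

GATMIRY, K., KELNER, J. and LEE, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

GELFAND, A. E., SMITH, A. F. M. and LEE, T. M. (1992). Bayesian analysis of constrained parameter and truncated data problems using Gibbs sampling. *J. Amer. Statist. Assoc.* **87** 523–532.

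GELMAN, A. and MENG, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* **13** 163–185.

GEYER, C. J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical Report 568, School of Statistics, Univ. Minnesota.

KIM, Y.-H. and MILMAN, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* **354** 827–862.

KLIVANS, A. R., O'DONNELL, R. and SERVEDIO, R. A. (2008). Learning geometric concepts via Gaussian surface area. In *Proc. 49th IEEE Symposium on Foundations of Computer Science* 541–550.

KONG, A., MCCULLAGH, P., MENG, X.-L., NICOLAE, D. and TAN, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *J. Roy. Statist. Soc. Ser. B* **65** 585–618.

LI, J. and LIU, A. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *Proc. 54th ACM Symposium on Theory of Computing*.

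LOVÁSZ, L. and VEMPALA, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. 47th IEEE Symposium on Foundations of Computer Science* 57–68.

MICALETTO, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

MILMAN, E. (2018). Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory* **8** 669–714.

PARK, J. and HARAN, M. (2020). A function emulation approach for doubly intractable distributions. *J. Comput. Graph. Statist.* **29** 66–77.
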